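# Exact Tails of the Error Exponent of Constant-Composition and Random Gilbert–Varshamov Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a random code of length $n$ and rate $R$ has an error exponent below or above a threshold $E_0$. The code is drawn from the constant-composition ensemble or from the generalized random Gilbert–Varshamov (RGV) ensemble. Our results cover every discrete memoryless channel under generalized likelihood decoding with a continuous metric. The single-letter results also cover maximum-likelihood decoding when the zero-error capacity is zero. We assume the usual RGV rate condition and a regularity condition met by every concave distance.

Outside a countable set of thresholds, we find the exact exponent of the lower tail where that tail is exponential, and the exact double exponent of the upper tail between the typical and the expurgated exponents. Above the expurgated exponent the upper tail is either zero or $\exp\{-\Theta(ne^{nR})\}$. Hence no ensemble of a given composition beats the expurgated exponent if its entropy is within $o(n)$ nats per codeword of the maximum.

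In the rest of the lower tail, the double exponent is $R-E_0$ for independent codewords. For RGV codes we express it through a deterministic extremal quantity that is not single-letter. Evaluating this quantity would decide whether the Gilbert–Varshamov bound is tight. We prove that the bound is tight at relative distance $\Delta$ if and only if every code of relative distance above $\Delta$ has exponentially small error probability on every $q$-ary symmetric channel with noise below $\Delta$.

## I. Introduction

The classical lower bounds on the reliability of a discrete memoryless channel (DMC) are the random-coding and expurgated exponents [1], [2]. Both come from a random codebook, whose own error exponent is a random variable. Barg and Forney [3] found its typical value for the binary symmetric channel (BSC). Merhav [4] found it for constant-composition codes over any DMC with the generalized likelihood decoder (GLD) of [5]. Convergence in probability and limit laws are studied in [6].

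The large deviations of this random variable are only partly known. Ahlswede and Dueck [7] showed that, at high rates, a code worse than the random-coding bound is drawn with doubly exponentially small probability. Tamir, Merhav, Weinberger and Guillén i Fàbregas [8] gave exponential upper and lower bounds on the lower tail, and doubly exponential bounds on the upper tail. Neither pair of bounds matches in general.

The RGV ensemble of Somekh-Baruch, Scarlett and Guillén i Fàbregas [9] draws each codeword subject to a distance constraint from the earlier ones. It attains the exponent of [2] without expurgation. Truong and Guillén i Fàbregas [10], whose paper is our starting point, gave its typical exponent. They also extended the bounds of [8] to it, under additional conditions for the upper tail, and the gaps between the bounds remained. They closed by suggesting that every code in the optimized ensemble is as good as anything known from random coding.

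Three questions follow. What are the true tails? Can another ensemble with as much randomness do better than RGV? Is every RGV code good? The second question needs a restriction on the randomness, since structured codes beat the expurgated exponent on some channels [11], [12].

### A. Contributions

Write $E_n$ for the exponent of the random code, $E_{\rm trc}$ for its typical value, and $E_{\rm ex}$ for the expurgated exponent of the GLD. Under Conditions (C1)–(C3) below, Theorems 1–3 give the following table. Its second and third rows exclude at most countably many thresholds.

| Threshold | Event | $-\log$ of its probability |
|---|---|---|
| $0<E_0<\min\{E_{\min},E_{\rm trc}\}$ | $E_n\le E_0$ | $K_n(E_0)\,e^{o(n)}$ |
| $E_{\min}<E_0<E_{\rm trc}$ | $E_n\le E_0$ | $nE_{\rm lt}(E_0)+o(n)$ |
| $E_{\rm trc}<E_0<E_{\rm ex}$ | $E_n\ge E_0$ | $e^{nE_{\rm ut}(E_0)+o(n)}$ |
| $E_0>E_{\rm ex}$ | $E_n\ge E_0$ | $\Theta(ne^{nR})$, or $\infty$ |

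Here $E_{\min}$, $E_{\rm lt}$ and $E_{\rm ut}$ are single-letter expressions. The number $K_n(E_0)$, possibly infinite, is the least number of codewords that satisfy the distance constraint and cause the required number of errors among themselves.

- The second and third rows close the gaps in [8] and [10]. The first row treats the range in which those papers obtain an infinite exponent.
- The last row gives a converse for all constant-composition ensembles of nearly maximal entropy (Corollary 1).
- For Hamming distance and $q$-ary symmetric channels, the Gilbert–Varshamov (GV) bound is tight if and only if all RGV codes have a positive exponent at all noise levels below their minimum distance (Theorem 4). The stronger statement that all codes in the optimized ensemble attain $E_{\rm ex}$ fails for some BSC (Proposition 1).

The main tool is Lemma 3. Except with probability $e^{-K}$, all the excess of close pairs in a random code lies inside a set of about $K$ codewords. Its proof follows the idea of the deletion method [13] and counts disjoint witnesses as in [14]. We also use blowing-up [15]. Our proofs do not depend on the results of [8] or [10].

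### B. Notation

Logarithms are natural, $[t]_+=\max\{t,0\}$ and $[M]=\{1,\dots,M\}$. We write $a_n\mathrel{\dot\le}b_n$ if $a_n\le e^{o(n)}b_n$, and define $\dot\ge$ and $\doteq$ likewise. The $o(n)$ terms are uniform over types and codes. All statements are meant for large $n$. We use the standard estimates of the method of types [16] without comment.

Fix a distribution $Q$ on the input alphabet $\mathcal X$ and types $Q_n\to Q$. Let $\mathcal T$ be the type class of $Q_n$ and $\mu$ the uniform distribution on it. Let $\mathcal Q$ be the set of distributions $P=P_{XX'}$ with both marginals $Q$, and $\mathcal Q_n$ the set of joint types with both marginals $Q_n$. We write $I_P=I_P(X;X')$.

For $P\in\mathcal Q_n$ and $\boldsymbol x'\in\mathcal T$, the *shell* $\{\boldsymbol x:\hat P_{\boldsymbol x\boldsymbol x'}=P\}$ has $\mu$-measure
$$\pi(P)\doteq e^{-nI_P}.$$
This measure does not depend on $\boldsymbol x'$ and is unchanged if $P$ is transposed.

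### C. Structure of the Paper

Section II describes the decoder. Section III defines the ensemble and states the auxiliary lemmas. Section IV treats the two tails, and Section V treats the worst codes in the ensemble. The theorems are proved where they are stated, and the lemmas in the Appendices.

## II. Preliminaries

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$. Fix a set $\mathcal S\subseteq\mathcal X\times\mathcal Y$ containing all pairs with $W(y|x)>0$. The *decoding metric* $g$ is a continuous real function on the distributions supported in $\mathcal S$, and equals $-\infty$ on all others. We assume:

**(C1)** For all $x,x'\in\mathcal X$ there is a $y$ with $W(y|x)>0$ and $(x',y)\in\mathcal S$.

If $g$ is finite, as in [10], then $\mathcal S=\mathcal X\times\mathcal Y$ and (C1) holds for every channel.

Put $u(\boldsymbol x,\boldsymbol y)=\exp\{ng(\hat P_{\boldsymbol x\boldsymbol y})\}$. The GLD outputs message $m$ with probability proportional to $u(\boldsymbol x_m,\boldsymbol y)$. If $\boldsymbol x$ is sent and $B$ is the list of competing words, the error probability is
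$$\varphi(\boldsymbol x;B)=\sum_{\boldsymbol y:\,W(\boldsymbol y|\boldsymbol x)>0}W(\boldsymbol y|\boldsymbol x)\,\frac{Z_B(\boldsymbol y)}{u(\boldsymbol x,\boldsymbol y)+Z_B(\boldsymbol y)},\qquad Z_B(\boldsymbol y)=\sum_{\boldsymbol x'\in B}u(\boldsymbol x',\boldsymbol y).$$
The map $t\mapsto t/(u+t)$ is increasing and concave, so $\varphi$ is monotone and subadditive in $B$.

For a list $c=(\boldsymbol x_1,\dots,\boldsymbol x_k)$, with repetitions allowed, define its *total error*
$$\Phi(c)=\sum_{m=1}^k\varphi\big(\boldsymbol x_m;(\boldsymbol x_{m'})_{m'\ne m}\big).$$
Adding words to a list cannot decrease $\Phi$. A code of rate $R>0$ is a list of $M=\lceil e^{nR}\rceil$ words. Its error probability and error exponent are
$$P_{\rm e}(c)=\Phi(c)/M,\qquad E_n(c)=-\tfrac1n\log P_{\rm e}(c).$$

The ordinary likelihood decoder has $u=W$. For it, (C1) says that the zero-error capacity is zero. Its success probability is $\mathbb E\sum_m\mathbb P[m|\boldsymbol Y]^2\ge(1-P_{\rm e}^{\rm ML})^2$, so its error probability lies between that of the maximum-likelihood (ML) decoder and twice that value. All single-letter results below therefore hold for ML decoding too.

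We use blowing-up in the following form, a standard consequence of McDiarmid's inequality [17]. If $\nu$ is a product measure on sequences of length $n$, and $H,H'$ are sets at Hamming distance at least $\rho n$, then
$$\nu(H)\,\nu(H')\le e^{-\rho^2n}.\tag{1}$$

## III. The RGV Ensemble and Its Properties

### A. The Ensemble

Let $d$ be a continuous symmetric function on the distributions on $\mathcal X\times\mathcal X$, and let $\Delta\in\mathbb R$. Write $d(\boldsymbol x,\boldsymbol x')=d(\hat P_{\boldsymbol x\boldsymbol x'})$. A joint type is *admissible* if $d>\Delta$. A list of words in $\mathcal T$ is admissible if any two of its entries have an admissible joint type. Put
$$\mathcal B(\boldsymbol x)=\{\boldsymbol x'\in\mathcal T:d(\boldsymbol x,\boldsymbol x')\le\Delta\},\qquad b=\mu(\mathcal B(\boldsymbol x)).$$
The RGV code $\mathcal C_n=(\boldsymbol X_1,\dots,\boldsymbol X_M)$ is generated by drawing $\boldsymbol X_m$ uniformly from
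$$\mathcal T_m=\mathcal T\setminus\bigcup_{j<m}\mathcal B(\boldsymbol X_j).$$
The choice $d\equiv0$, $\Delta=-1$ gives independent codewords, that is, the constant-composition ensemble. We write $E_n=E_n(\mathcal C_n)$.

Let $\mathcal A=\{P\in\mathcal Q:d(P)\ge\Delta\}$. We assume:

**(C2)** $I_P>R$ for every $P\in\mathcal Q$ with $d(P)\le\Delta$.

**(C3)** $\Delta$ is not a local maximum value of $d$ on $\mathcal Q$, and $2R$ is not a local minimum value of $I_P$ on $\mathcal A$.

Condition (C2) is the rate condition of [9], [10]. By compactness it gives a constant $\sigma>0$ with
$$Mb\le e^{-n\sigma}.\tag{2}$$

Condition (C3) follows from (C2) whenever $d$ is concave on $\mathcal Q$: move $P$ towards $Q\times Q$, where $d>\Delta$ and $I_P=0$. This covers independent codewords, all additive distances, and the equivocation distance $d(P)=-I_P$. For an arbitrary $d$, (C3) excludes countably many $\Delta$ and, for each $\Delta$, countably many $R$.

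Every limit point of admissible types lies in $\mathcal A$. Conversely, every $P\in\mathcal Q$ with $d(P)>\Delta$ is a limit of admissible types $P_n\in\mathcal Q_n$, and by (C3) such $P$ are dense in $\mathcal A$.

Consider distributions $V=V_{XX'Y}$ supported on the triples with $W(y|x)>0$ and $(x',y)\in\mathcal S$. For these, put
$$D(V)=D(V_{Y|X}\|W|V_X),\qquad \gamma(V)=[g(V_{XY})-g(V_{X'Y})]_+,$$
and define
$$G(P)=\min_{V:\,V_{XX'}=P}\big\{D(V)+I_V(X';Y|X)+\gamma(V)\big\},$$
$$F(P)=\min_{V:\,V_{XX'}=P}\big\{D(V)+[I_V(X';XY)-R+\gamma(V)]_+\big\}.$$
By (C1), both minima range over a fixed nonempty compact set of kernels $V_{Y|XX'}$. Hence $G$ and $F$ are finite and continuous. Moreover,
$$F(P)\le G(P)+[I_P-R]_+,\quad\text{with equality if }I_P\ge R.\tag{3}$$

The three thresholds of the paper are
$$E_{\rm ex}=\min_{P\in\mathcal Q:\,I_P\le R}F(P),\qquad E_{\rm trc}=\min_{P\in\mathcal A:\,I_P\le2R}F(P),\qquad E_{\min}=R+\min_{P\in\mathcal A}G(P).$$
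By (C2), $E_{\rm trc}\le E_{\rm ex}$. The papers [4], [5], [8], [10] write their exponents with a more involved function $\Gamma(P,R)$. Appendix G shows that the two forms agree.

### B. Properties of RGV Codebooks

The first lemma is essentially from [9].

**Lemma 1.** *(i) Given $\boldsymbol X_1,\dots,\boldsymbol X_{m-1}$, the law of $\boldsymbol X_m$ is at most $2\mu$.*

*(ii) An admissible list of length $k\le M$ is the initial segment of $\mathcal C_n$ with probability at least $|\mathcal T|^{-k}$.*

*(iii) If $m\ne m'$ and $\boldsymbol x,\boldsymbol x'\in\mathcal T$ satisfy $d(\boldsymbol x,\boldsymbol x')>\Delta$, then $\mathbb P[\boldsymbol X_m=\boldsymbol x,\boldsymbol X_{m'}=\boldsymbol x']\ge\frac12|\mathcal T|^{-2}$.*

The next lemma is a packing lemma. Its failure probability improves with the number of codewords that may be deleted.

**Lemma 2.** *Fix $a,\varepsilon>0$. The following holds for all large $n$, all $K\ge1$, all $h\le M$, and every family $\mathcal F$ of at most $e^{an}$ subsets of $\mathcal T$. With probability at least $1-e^{-n\varepsilon K/2}$ there is a set $S\subseteq[h]$, determined by $\boldsymbol X_1,\dots,\boldsymbol X_h$, such that $|S|<K$ and*
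$$\big|\{m\in[h]\setminus S:\boldsymbol X_m\in A\}\big|\le e^{n\varepsilon}\big(1+M\mu(A)\big)\qquad\text{for all }A\in\mathcal F.$$

Call $(m,m')$ a *$P$-pair* if $m\ne m'$ and $(\boldsymbol X_m,\boldsymbol X_{m'})$ has joint type $P$. The analyses in [8], [10] rest on tail bounds for the number of $P$-pairs. That number alone loses information, because $k$ codewords may form about $k^2$ pairs while their total error is at most $k$. We instead record where the excess pairs lie.

**Lemma 3.** *Fix $\varepsilon>0$. For all large $n$ and all $K\ge1$, with probability at least $1-e^{-K}$ there is a set $U\subseteq[M]$ such that:*

*(i) $|U|\le e^{3n\varepsilon}K$;*

*(ii) for every $P\in\mathcal Q_n$, at most $e^{3n\varepsilon}M^2\pi(P)$ $P$-pairs have at least one index outside $U$.*

### C. Useful Properties of the Error Probability

**Lemma 4.** *(i) If $(\boldsymbol x,\boldsymbol x')$ has type $P\in\mathcal Q_n$, then $\varphi(\boldsymbol x;(\boldsymbol x'))\doteq e^{-nG(P)}$.*

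*(ii) If $L\ge1$ and $\mathcal E$ is a set of at most $LM^2\pi(P)$ $P$-pairs of a code, then*
$$\sum_{m}\varphi\big(\boldsymbol x_m;(\boldsymbol x_{m'})_{(m,m')\in\mathcal E}\big)\mathrel{\dot\le}LMe^{-nF(P)}.$$

**Lemma 5.** *Let $c$ be an admissible list of length $k$, and let $\ell$ be a positive integer with $\ell k\le M$. There is an admissible list of length at most $\ell k$ whose total error is at least $(1-2e^{-n\sigma})\,\ell\,\Phi(c)$.*

**Lemma 6.** *There is a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that*
$$\varphi(\tilde{\boldsymbol x};B)\ge e^{-n\omega(\rho)}\varphi(\boldsymbol x;B)$$
*for every list $B$ and all $\boldsymbol x,\tilde{\boldsymbol x}$ at Hamming distance at most $\rho n$.*

Lemmas 1–6 are proved in Appendices A–F.

## IV. Concentration Properties

Conditions (C1)–(C3) are assumed throughout this section.

### A. Lower Tail

For $E_0<E_{\rm trc}$ define
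$$E_{\rm lt}(E_0)=\min\{I_P-2R:\ P\in\mathcal A,\ G(P)\le E_0-R\},$$
with value $\infty$ if $E_0<E_{\min}$. By (3), a feasible $P$ with $I_P\le2R$ would have $F(P)\le E_0<E_{\rm trc}$, which is impossible. Hence every feasible $P$ has $I_P>2R$, and $E_{\rm lt}(E_0)>0$.

Let $K_n(E_0)$ be the least $k\le M$ for which some admissible list $c$ of length $k$ has $\Phi(c)\ge Me^{-nE_0}$. Set $K_n(E_0)=\infty$ if there is no such $k$.

**Theorem 1.** *(a) If $E_{\min}<E_0<E_{\rm trc}$ and $E_{\rm lt}$ is continuous at $E_0$, then*
$$\lim_{n\to\infty}-\frac1n\log\mathbb P[E_n\le E_0]=E_{\rm lt}(E_0).$$

*(b) If $0<E_0<\min\{E_{\min},E_{\rm trc}\}$, then $K_n(E_0)\mathrel{\dot\ge}e^{n(E_{\min}-E_0)/2}$. The probability $\mathbb P[E_n\le E_0]$ is zero exactly when $K_n(E_0)=\infty$. Along all other $n$,*
$$-\log\mathbb P[E_n\le E_0]\doteq K_n(E_0).$$

*(c) For independent codewords, $E_{\min}=R$. For $0<E_0<\min\{R,E_{\rm trc}\}$ we then have*
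$$\lim_{n\to\infty}\frac1n\log\big(-\log\mathbb P[E_n\le E_0]\big)=R-E_0.$$

The function $E_{\rm lt}$ is monotone, so (a) excludes at most countably many thresholds. It excludes none if $g$ is linear and $d$ is concave, since $G$, $\mathcal A$ and $E_{\rm lt}$ are then convex. Part (a) shows that the exponent $E_{\rm lt}^{\rm ub}$ of [8], [10] is exact.

Consider the optimized ensemble, with $d(P)=-I_P$ and $\Delta=-(R+s)$ for some $0<s<R$. Here (3) gives $E_{\rm trc}<E_{\min}$. The exponential range is therefore empty, and part (b) applies to the whole lower tail.

#### 1) Reduction to the Exceptional Set

Fix $E_0<E_{\rm trc}$ and $\eta>0$ with $E_0+2\eta<E_{\rm trc}$. Suppose that the event of Lemma 3 occurs, and let $\mathcal C_U$ be the sublist indexed by $U$.

A type $P$ that occurs in a pair not contained in $U$ is admissible and satisfies $e^{3n\varepsilon}M^2\pi(P)\ge1$. Hence $I_P\le2R+3\varepsilon+o(1)$. By Lemma 4(ii), these $P$-pairs contribute at most $e^{3n\varepsilon+o(n)}Me^{-nF(P)}$ to the total error. By compactness, the minimum of $F$ over $\{P\in\mathcal A:I_P\le2R+3\varepsilon\}$ tends to $E_{\rm trc}$ as $\varepsilon\to0$. For all small $\varepsilon$, subadditivity now gives
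$$\Phi(\mathcal C_n)\le\Phi(\mathcal C_U)+Me^{-n(E_{\rm trc}-\eta)}.$$
On the event of Lemma 3 we thus have
$$E_n\le E_0\ \Longrightarrow\ \Phi(\mathcal C_U)\ge\tfrac12Me^{-nE_0}.\tag{4}$$

#### 2) Proof of Part (a)

Take $\varepsilon\le\eta/9$ small enough for (4), and $K=e^{n\varepsilon}$. Then $U$ contains at most $e^{8n\varepsilon}$ pairs. By (4) and Lemma 4(i), $E_n\le E_0$ forces one of them to have a type with $G(P)\le E_0-R+\eta$. By Lemma 1(i), a $P$-pair exists with probability at most $4M^2\pi(P)$. Therefore
$$\mathbb P[E_n\le E_0]\mathrel{\dot\le}e^{-nE_{\rm lt}(E_0+\eta)}+\exp\{-e^{n\varepsilon}\}.$$

For the other direction, assume also that $E_0-\eta>E_{\min}$. Perturb a minimizer for $E_{\rm lt}(E_0-\eta)$ to obtain $P$ with
$$d(P)>\Delta,\qquad G(P)<E_0-R,\qquad 2R<I_P\le2R+E_{\rm lt}(E_0-\eta)+\eta.$$
Let $P_n\to P$ be admissible types. By Lemma 4(i), a single $P_n$-pair implies $E_n\le E_0$.

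Let $N$ count the $P_n$-pairs $(m,m')$ with $m<m'$, and put $\lambda=\binom M2\pi(P_n)\le1$. Lemma 1(iii) gives $\mathbb EN\ge\lambda/2$. For independent uniform words, two distinct index pairs are both $P_n$-pairs with probability $\pi(P_n)^2$, whether or not they share an index. Lemma 1(i) therefore gives $\mathbb EN^2\le4\lambda+16\lambda^2\le20\lambda$. Consequently
$$\mathbb P[N\ge1]\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{\lambda}{80}\doteq e^{-n(I_P-2R)}.$$
Letting $\eta\to0$ proves (a).

#### 3) Proof of Parts (b) and (c)

Write $K_n=K_n(E_0)$. By Lemma 4(i), an admissible list of length $k$ has total error at most $k^2e^{-n(E_{\min}-R)+o(n)}$. This gives the stated lower bound on $K_n$.

If $K_n=\infty$, no admissible code has $E_n\le E_0$. Otherwise, every code that begins with a list attaining $K_n$ has $E_n\le E_0$. Lemma 1(ii) then gives
$$-\log\mathbb P[E_n\le E_0]\le nK_n\log|\mathcal X|.$$

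For the reverse inequality, apply Lemma 3 with $K=e^{-4n\varepsilon}K_n$, which is at least one for small $\varepsilon$. Suppose that its event occurs and that $E_n\le E_0$. Then $\mathcal C_U$ is admissible, has length at most $e^{-n\varepsilon}K_n$, and satisfies the conclusion of (4). Lemma 5 with $\ell=3$ produces an admissible list shorter than $K_n$ whose total error is at least $Me^{-nE_0}$. This contradicts the definition of $K_n$. Hence
$$\mathbb P[E_n\le E_0]\le\exp\{-e^{-4n\varepsilon}K_n\},$$
and (b) follows on letting $\varepsilon\to0$.

For independent codewords, $G$ vanishes at the coupling $X'=X$, so $E_{\min}=R$. A list of length $k$ has total error at most $k$, and $k$ copies of one word have total error $k-1$. Thus $K_n\doteq e^{n(R-E_0)}$, and (c) follows from (b). ∎

### B. Upper Tail Below the Expurgated Exponent

For $E_{\rm trc}<E_0<E_{\rm ex}$ define
$$E_{\rm ut}(E_0)=\max\{2R-I_P:\ P\in\mathcal A,\ F(P)\le E_0\}.$$
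Every feasible $P$ has $I_P>R$, since $E_0<E_{\rm ex}$. By (C3), a minimizer for $E_{\rm trc}$ can be perturbed to a feasible $P$ with $I_P<2R$. Hence $0<E_{\rm ut}(E_0)<R$.

**Theorem 2.** *If $E_{\rm trc}<E_0<E_{\rm ex}$ and $E_{\rm ut}$ is continuous at $E_0$, then*
$$\lim_{n\to\infty}\frac1n\log\big(-\log\mathbb P[E_n\ge E_0]\big)=E_{\rm ut}(E_0).$$

At most countably many thresholds are excluded. None is excluded if $g$ is linear and $d$ is concave, since $F$ is then convex and $E_{\rm ut}$ is concave. The theorem shows that the exponent $E_{\rm ut}^{\rm lb}$ of [8], [10] is exact, and it removes the conditions on $d$ that [10] imposes for the upper tail.

#### 1) Proof of the Lower Bound on the Probability

We compare the ensemble with a stricter one. Fix $\eta>0$ with $E_0+\eta<E_{\rm ex}$. Call an admissible type *harmful* if it or its transpose has $F\le E_0+\eta$. Let $b'$ be the sum of $\pi(P)$ over the harmful types. Then
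$$M^2b'\mathrel{\dot\le}e^{nE_{\rm ut}(E_0+\eta)},\qquad Mb'\to0.$$

Let $\mathbb P'$ be the law of the sequential construction that also forbids the harmful types, and let $\mathcal T_m'$ be its available sets. For every code $c$ in its support,
$$\frac{\mathbb P[c]}{\mathbb P'[c]}=\prod_{m=1}^M\frac{|\mathcal T'_m|}{|\mathcal T_m|}\ge(1-2Mb')^M\ge e^{-4M^2b'}.$$

Lemma 1(i) also holds under $\mathbb P'$, because $M(b+b')\le\frac12$. By Markov's inequality, with $\mathbb P'$-probability at least $\frac12$ there are at most $8|\mathcal Q_n|M^2\pi(P)$ $P$-pairs for every $P$. All types that occur have $F(P)>E_0+\eta$, so Lemma 4(ii) gives $E_n\ge E_0$ on this event. Hence
$$\mathbb P[E_n\ge E_0]\ge\tfrac12e^{-4M^2b'}.$$
Now let $\eta\to0$.

#### 2) Proof of the Upper Bound on the Probability

Fix $\eta>0$ with $E_0-\eta>E_{\rm trc}$. Perturb a maximizer for $E_{\rm ut}(E_0-\eta)$ to obtain $P$ with
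$$d(P)>\Delta,\qquad F(P)<E_0,\qquad R<I_P<2R,\qquad 2R-I_P\ge E_{\rm ut}(E_0-\eta)-\eta.$$
Let $P_n\to P$ be admissible types. Put
$$\pi=\pi(P_n),\qquad A(\boldsymbol x')=\{\boldsymbol x:\hat P_{\boldsymbol x\boldsymbol x'}=P_n\},\qquad h=\lceil M/2\rceil,\qquad A^*=\bigcup_{j\le h}A(\boldsymbol X_j).$$
We first show that a large part of $A^*$ stays available until the construction ends. We then show that many later codewords fall in it.

Define the overlap
$$\theta(\boldsymbol x',\boldsymbol z)=\pi^{-1}\mu\big(A(\boldsymbol x')\cap(A(\boldsymbol z)\cup\mathcal B(\boldsymbol z))\big).$$
It depends only on the joint type of $(\boldsymbol x',\boldsymbol z)$, and its mean under $\mu\times\mu$ is at most $\pi+b$.

Take $0<4\varepsilon<\min\{\sigma,I_P-R\}$, and apply Lemma 3 with $K=e^{-4n\varepsilon}M\ge M^2\pi\ge1$. On the event of that lemma, $|U|=o(M)$. Summing its part (ii) over all types gives
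$$\sum_{j\notin U}\ \sum_{m\ne j}\theta(\boldsymbol X_j,\boldsymbol X_m)\le e^{3n\varepsilon}M^2(\pi+b)=o(M).\tag{5}$$
For $j\in[h]\setminus U$, consider the sets
$$A(\boldsymbol X_j)\setminus\bigcup_{m\ne j}\big(A(\boldsymbol X_m)\cup\mathcal B(\boldsymbol X_m)\big).$$
They are disjoint. The $j$th set also avoids $\mathcal B(\boldsymbol X_j)$, since $P_n$ is admissible, so each of them lies in every $\mathcal T_m$. By (5), their total measure is at least $\pi(h-o(M))$. Therefore, except with probability $e^{-M^2\pi}$,
$$\mu(A^*\cap\mathcal T_m)\ge M\pi/4\qquad\text{for all }m>h.\tag{6}$$

For $m>h$, set $J_m=1$ if $\boldsymbol X_m\in A^*$ or if (6) fails at $m$, and set $J_m=0$ otherwise. Whether (6) holds at $m$ is determined by the earlier codewords. So, given the past, $J_m=1$ with probability at least $M\pi/4$. The sum of the $J_m$ thus stochastically dominates a binomial variable with parameters $\lfloor M/2\rfloor$ and $M\pi/4$. By Chernoff's bound, it is at least $M^2\pi/20$ except with probability $e^{-M^2\pi/80}$.

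Outside the two exceptional events, at least $M^2\pi/20$ of the later codewords lie in $A^*$. Lemma 4(i) and (3) then give
$$P_{\rm e}(\mathcal C_n)\mathrel{\dot\ge}M\pi\,e^{-nG(P)}\doteq e^{-nF(P)},$$
so $E_n<E_0$. We conclude that $\mathbb P[E_n\ge E_0]\le2e^{-M^2\pi/80}$. Since $M^2\pi\doteq e^{n(2R-I_P)}$, letting $\eta\to0$ completes the proof. ∎

### C. Upper Tail Above the Expurgated Exponent

**Theorem 3.** *For every $E_0>E_{\rm ex}$ there is a $c>0$ such that, for all large $n$, either $\mathbb P[E_n\ge E_0]=0$ or*
$$e^{-nM\log|\mathcal X|}\le\mathbb P[E_n\ge E_0]\le e^{-cnM}.$$

The double exponent is therefore at least $R$ as soon as $E_0$ passes $E_{\rm ex}$. In the example of [10], the earlier bound for the optimized ensemble starts from zero near $E_{\rm ex}$ and reaches $R$ only at a larger threshold.

The factor $n$ in Theorem 3 has a further consequence. For independent codewords the theorem counts good codes, so it restricts every other ensemble as well.

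**Corollary 1.** *Let $E_0>E_{\rm ex}$, and let $c$ be the constant of Theorem 3 for independent codewords.*

*(a) Any random code $\mathcal C\in\mathcal T^M$ with entropy $H(\mathcal C)\ge M(\log|\mathcal T|-ns_n)$ satisfies*
$$\mathbb P[E_n(\mathcal C)\ge E_0]\le s_n/c+o(1).$$

*(b) Fix $0\le s<c$, and draw $\lfloor e^{ns}M\rfloor$ independent words from $\mathcal T$. With probability tending to one, no $M$ of them form a code with exponent at least $E_0$.*

*Proof.* The divergence of the law of $\mathcal C$ from $\mu^M$ is at most $nMs_n$. Data processing gives $\mathbb P[E_n(\mathcal C)\ge E_0]\,cnM\le nMs_n+\log2$, which is (a). For (b), take a union bound over at most $e^{(1+ns)M}$ subsets. ∎

An RGV code has entropy at least $M(\log|\mathcal T|-\log2)$. For the optimized ensemble, $E_{\rm trc}\to E_{\rm ex}$ as the slack in $\Delta$ tends to zero. Thus $E_{\rm ex}$ is exactly the supremum of the exponents attained with high probability by ensembles on $\mathcal T^M$ that lose $o(n)$ nats per codeword.

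#### Proof of Theorem 3

The lower bound is Lemma 1(ii). For the upper bound we show that the first half of the code already causes a large error probability for almost every word of $\mathcal T$.

Put $\eta=(E_0-E_{\rm ex})/4$. Choose $\rho>0$ with $\omega(\rho)\le\eta$, and set $\varepsilon=\min\{\eta,\rho^2/4\}$. Mix a minimizer for $E_{\rm ex}$ with $Q\times Q$ to obtain $P$ with $I_P<R$ and $F(P)\le E_{\rm ex}+\eta$. Let $V$ attain $F(P)$, and write
$$D=D(V),\qquad\gamma=\gamma(V),\qquad I=I_V(X';XY).$$
Choose types $V_n\to V$, supported on the permitted triples, with $XX'$-marginals $P_n\in\mathcal Q_n$. Put $\pi=\pi(P_n)$, so that $M\pi\ge1$.

*Step 1: A well-spread sublist.* Apply Lemma 2 with $h=\lceil M/2\rceil$ and $K=M/4$ to all the sets
$$\{\boldsymbol x':\hat P_{\boldsymbol x\boldsymbol x'}=P_n\}\quad\text{and}\quad\{\boldsymbol x':\hat P_{\boldsymbol x\boldsymbol x'\boldsymbol y}=V_n\}.$$
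Except with probability $e^{-n\varepsilon M/8}$, it leaves a sublist $B$ of at least $M/4$ of the first $h$ codewords. Let $N(\boldsymbol x)$ and $N(\boldsymbol x,\boldsymbol y)$ count the entries of $B$ in the two sets above. Then, for all $\boldsymbol x$ and $\boldsymbol y$,
$$N(\boldsymbol x)\le2e^{n\varepsilon}M\pi,\qquad N(\boldsymbol x,\boldsymbol y)\le N_{\max}\doteq e^{n([R-I]_++\varepsilon)}.$$
Condition on the first $h$ codewords and assume that this event holds.

*Step 2: A set of words with large error probability.* The $\mu$-mean of $N(\boldsymbol x)$ is $|B|\pi\ge M\pi/4$. So the set $H=\{\boldsymbol x\in\mathcal T:N(\boldsymbol x)\ge M\pi/8\}$ has $\mu(H)\ge e^{-n\varepsilon}/16$. For $\boldsymbol x\in H$,
$$\sum_{\boldsymbol y}W(\boldsymbol y|\boldsymbol x)N(\boldsymbol x,\boldsymbol y)\doteq N(\boldsymbol x)\,e^{-n(D+I_V(X';Y|X))}\mathrel{\dot\ge}e^{-n(D+I-R)}.$$
Also, whenever $W(\boldsymbol y|\boldsymbol x)>0$,
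$$\frac{Z_B(\boldsymbol y)}{u(\boldsymbol x,\boldsymbol y)+Z_B(\boldsymbol y)}\mathrel{\dot\ge}\min\{1,N(\boldsymbol x,\boldsymbol y)e^{-n\gamma}\}\ge N(\boldsymbol x,\boldsymbol y)\min\{N_{\max}^{-1},e^{-n\gamma}\}.$$
Since $I-R+\max\{[R-I]_+,\gamma\}=[I-R+\gamma]_+$, these two bounds give
$$\varphi(\boldsymbol x;B)\mathrel{\dot\ge}e^{-n(F(P)+\varepsilon)}\qquad\text{for all }\boldsymbol x\in H.$$

*Step 3: Blowing-up.* Let $H_\rho$ be the set of words of $\mathcal T$ within Hamming distance $\rho n$ of $H$. By Lemma 6,
$$\varphi(\boldsymbol x;B)\mathrel{\dot\ge}e^{-n(E_{\rm ex}+3\eta)}\qquad\text{for all }\boldsymbol x\in H_\rho.$$
Apply (1) to $Q_n^n$, which gives $\mathcal T$ probability at least $(n+1)^{-|\mathcal X|}$. This yields $\mu(\mathcal T\setminus H_\rho)\le e^{-\rho^2n/2}$.

By Lemma 1(i), the probability that at least $M/4$ of the later codewords miss $H_\rho$ is at most $2^M(2e^{-\rho^2n/2})^{M/4}$. Otherwise at least $M/5$ of them lie in $H_\rho$. Each of these competes with all of $B$, so $E_n\le E_{\rm ex}+3\eta+o(1)<E_0$. The theorem follows with $c=\varepsilon/10$. ∎

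### D. Convergence in Probability

**Corollary 2.** *Under (C1)–(C3), $E_n\to E_{\rm trc}$ in probability and in mean.*

*Proof.* By monotonicity in the threshold, Theorem 1 handles every $E_0<E_{\rm trc}$, and Theorems 2 and 3 handle every $E_0>E_{\rm trc}$. Convergence in mean follows because $0\le E_n\le R+\max G+o(1)$, by Lemma 4(i). ∎

This recovers the typical exponents of [4] and [10].

## V. The Worst Codes in the Ensemble

Theorem 1(b) reduces the far lower tail to the deterministic quantity $K_n(E_0)$. In this section we show that deciding when $K_n(E_0)$ is finite already contains the question of whether the GV bound is tight.

### A. Minimum Distance and the Gilbert–Varshamov Bound

Let $\mathcal X=\mathbb Z_q$, let $Q$ be uniform, and let $W_p$ be the $q$-ary symmetric channel with symbol error probability $p$. Fix $0<\Delta<1-1/q$. Put
$$h_q(t)=-t\log t-(1-t)\log(1-t)+t\log(q-1),\qquad R_{\rm GV}=\log q-h_q(\Delta).$$
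Let $A_n$ be the largest size of a subset of $\mathbb Z_q^n$ with all Hamming distances greater than $\Delta n$. The GV bound is *tight at $\Delta$* if $\limsup\frac1n\log A_n=R_{\rm GV}$. When $d$ is the normalized Hamming distance, (C2) reads $R<R_{\rm GV}$.

**Theorem 4.** *Under ML decoding, the following are equivalent.*

*(a) The GV bound is tight at $\Delta$.*

*(b) For every $p\in(0,\Delta)$ there is a $c>0$ such that, for all large $n$, every code in $\mathbb Z_q^n$ with minimum distance greater than $\Delta n$ has average error probability at most $e^{-cn}$ on $W_p$.*

*(c) For every $p\in(0,\Delta)$ and $R\in(0,R_{\rm GV})$ there is an $E_0>0$ such that, on $W_p$, the Hamming-distance RGV ensemble has $\mathbb P[E_n\le E_0]=0$ for all large $n$.*

For $q=2$, statement (a) is a long-standing open problem. For square prime powers $q\ge49$, it fails on an interval of values of $\Delta$ [18]. For those values, the proof shows that some RGV ensembles of rate below capacity contain, for infinitely many $n$, codes whose error probability tends to one.

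The relation between minimum distance and the decoding threshold was studied in [19]. That (b) implies (a) is immediate from the converse to the coding theorem. The substance of Theorem 4 is the opposite implication. Its first step is a known property of vertex-transitive graphs [20]. Lists were obtained by blowing-up in [21], and [22] passes from list decoding to unique decoding under a distance assumption by a different argument.

#### Proof of Theorem 4

*(a) implies (b).* Let $\mathbb B$ be the Hamming ball of radius $\lfloor\Delta n\rfloor$ around zero. Let $C$ have minimum distance greater than $\Delta n$, and let $C^*$ attain $A_n$.

Take $S\subseteq C$ and $\boldsymbol t\in\mathbb Z_q^n$. Remove from $C^*+\boldsymbol t$ its words in $S+\mathbb B$, and insert $S$. All distances in the result exceed $\Delta n$. Since $C^*$ has maximum size,
$$|(C^*+\boldsymbol t)\cap(S+\mathbb B)|\ge|S|.$$
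Averaging over $\boldsymbol t$ gives
$$|S+\mathbb B|\ge|S|\,q^n/A_n\qquad\text{for every }S\subseteq C.$$
By Hall's theorem there are disjoint sets $D_{\boldsymbol x}\subseteq\boldsymbol x+\mathbb B$, one for each $\boldsymbol x\in C$, each of size $\lfloor q^n/A_n\rfloor$.

Every word of $\boldsymbol x+\mathbb B$ has probability at least $e^{-nh_q(\Delta)}$ under $W_\Delta(\cdot|\boldsymbol x)$. So (a) gives $W_\Delta(D_{\boldsymbol x}|\boldsymbol x)\ge e^{-o(n)}$, uniformly in $C$ and $\boldsymbol x$. For small $\rho>0$, let $D_{\boldsymbol x}^\rho$ be the $\rho n$-neighborhood of $D_{\boldsymbol x}$. By (1),
$$W_\Delta(D_{\boldsymbol x}^\rho|\boldsymbol x)\ge1-e^{-\rho^2n+o(n)}.$$
Since the sets $D_{\boldsymbol x}$ are disjoint, each list $\mathcal L(\boldsymbol z)=\{\boldsymbol x\in C:\boldsymbol z\in D_{\boldsymbol x}^\rho\}$ has at most $e^{nh_q(\rho)}$ elements.

Now transmit over $W_p$ with $p<\Delta$. There is a $p'\in(0,1-1/q)$ such that $W_p$ followed by $W_{p'}$ equals $W_\Delta$. The receiver passes its output $\boldsymbol Y$ through $W_{p'}$ to obtain $\boldsymbol Z$. Given the input and $\boldsymbol Z$, the symbols of $\boldsymbol Y$ are independent, with laws
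$$W^*(y|x,z)=\frac{W_p(y|x)\,W_{p'}(z|y)}{W_\Delta(z|x)}.$$
For fixed $z$ and $x\ne x'$ these laws are distinct, because $W_p(\cdot|x)/W_p(\cdot|x')$ is not constant. Their Bhattacharyya coefficients are therefore at most some $\beta<1$ that does not depend on $\rho$.

The receiver outputs a word of $\mathcal L(\boldsymbol Z)$ that maximizes $W^*(\boldsymbol Y|\boldsymbol x,\boldsymbol Z)$. Conditioning on $\boldsymbol Z$ and using the union bound, its error probability is at most
$$e^{-\rho^2n+o(n)}+e^{nh_q(\rho)}\beta^{\Delta n}.$$
Both terms decay exponentially if $\rho$ is small enough. The ML decoder has no larger average error probability, so (b) holds.

*(b) implies (c).* Take any $E_0\in(0,c)$.

*(c) implies (a).* Suppose that $A_n\ge e^{nR'}$ for infinitely many $n$, where $R'>R_{\rm GV}$. Choose $\tau\in(0,1)$ with $R'-\tau\log q>R_{\rm GV}$. Then choose $p<\Delta$ and $R$ with
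$$(1-\tau)\big(\log q-h_q(p)\big)<R<R_{\rm GV}.$$
For these $n$, some translate of an optimal code has at least $e^{nR'-o(n)}$ words in $\mathcal T$. At least $M$ of them agree in the first $\lfloor\tau n\rfloor$ coordinates. These $M$ words form an admissible code, which has positive probability by Lemma 1(ii).

On the remaining coordinates, the rate of this code exceeds the capacity of $W_p$. By the strong converse, its error probability tends to one. Hence (c) fails. ∎

### B. Codes That Miss the Expurgated Exponent

Theorem 4 asks only for a positive exponent. If we ask for the full exponent, the answer is negative even for binary codes. We use the following theorem of Ashikhmin, Barg and Vlăduţ [23]. There are a constant $\kappa_0>0$ and binary linear codes of lengths $N\to\infty$ that have at least $e^{\kappa_0N}$ words of minimum nonzero weight $d_N$.

**Proposition 1.** *Let $Q$ be uniform on $\{0,1\}$, with $Q_n=Q$ for even $n$. There are a BSC, a rate $R$ and a constant $\kappa>0$ with the following property under likelihood or ML decoding. For every $s>0$, the RGV ensemble with $d(P)=-I_P$ and $\Delta=-(R+s)$ satisfies $\mathbb P[E_n\le E_{\rm ex}-\kappa]>0$ for infinitely many $n$.*

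*Proof.* Map each word $\boldsymbol v$ of the code of [23] to $(\boldsymbol v,\bar{\boldsymbol v},0^{4N},1^{4N})$, where $\bar{\boldsymbol v}$ is the complement of $\boldsymbol v$. The resulting list $c$ lies in $\mathcal T$ for $n=10N$. All its distances lie between $w=2d_N$ and $n/5$, and each word has at least $e^{\kappa_0n/10}$ neighbors at distance $w$.

Pass to a subsequence on which $w/n\to\delta\le1/5$. We have $\delta>0$ because $\binom N{d_N}\ge e^{\kappa_0N}$. Put $R=\log2-h_2(\delta)$, which exceeds $\frac1{10}\log2$. For every $s>0$ and large $n$, the list $c$ is admissible and has length at most $M$.

Let $p$ be the crossover probability and put $d_{\rm B}=-\frac12\log(4p(1-p))$. Choose $p$ so small that
$$d_{\rm B}\ge h_2'(\delta)\qquad\text{and}\qquad\delta/2+p<\tfrac12\big(1-\sqrt{1-2\delta}\big).$$
If $P\in\mathcal Q$ has $P[X\ne X']=t$, the Bhattacharyya bound gives $G(P)\ge td_{\rm B}$. Since $F(P)\ge G(P)+I_P-R$, the first condition on $p$ gives
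$$E_{\rm ex}\ge\min_{\delta\le t\le1-\delta}\{td_{\rm B}+h_2(\delta)-h_2(t)\}=\delta d_{\rm B}.$$

Fix $\boldsymbol x\in c$. For each neighbor $\boldsymbol x'$ at distance $w$, consider the outputs that differ from $\boldsymbol x$ in exactly half of those $w$ positions and in exactly $\lfloor p(n-w)\rfloor$ other positions. This set has probability $e^{-n\delta d_{\rm B}+o(n)}$. On it, $\boldsymbol x$ and $\boldsymbol x'$ are equally likely, so the likelihood decoder errs with probability at least $\frac12$.

By the second condition on $p$, these outputs lie strictly within the Johnson radius of $\boldsymbol x'$. The Johnson bound [24] shows that each output belongs to a bounded number of these sets. Hence
$$\Phi(c)\mathrel{\dot\ge}|c|\,e^{-n(\delta d_{\rm B}-\kappa_0/10)}.$$
Apply Lemma 5 with $\ell=\lfloor M/|c|\rfloor$, and then Lemma 1(ii). The claim follows with $\kappa=\kappa_0/20$. ∎

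## VI. Conclusions

Under (C1)–(C3), and apart from countably many thresholds, the exponential part of the lower tail and the upper tail up to $E_{\rm ex}$ have exact single-letter rates. For independent codewords, so does the rest of the lower tail. Exceeding $E_{\rm ex}$ costs a number of nats per codeword that is linear in $n$. The optimized RGV ensembles are therefore best possible among the ensembles of the same composition with nearly maximal entropy.

Two deterministic questions remain open. One is whether the upper tail above $E_{\rm ex}$ is nonzero, which for independent codewords amounts to finding the constant-composition reliability function. The other is to evaluate $K_n(E_0)$ under a distance constraint. By Theorem 4, this would decide whether the GV bound is tight.

## Appendix A: Proof of Lemma 1

By (2), $\frac12\le\mu(\mathcal T_m)\le1$. This gives (i) and (ii).

For (iii), require every $\boldsymbol X_j$ with $j\ne m,m'$ to avoid $\mathcal B(\boldsymbol x)\cup\mathcal B(\boldsymbol x')$. By (i), each requirement has conditional probability at least $1-4b$. While they hold, $\boldsymbol x$ and $\boldsymbol x'$ remain available, and drawing one does not exclude the other. The probability in question is thus at least $(1-4b)^M|\mathcal T|^{-2}\ge\frac12|\mathcal T|^{-2}$. ∎

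## Appendix B: Proof of Lemma 2

Put $\lambda_A=\lceil e^{n\varepsilon}(1+M\mu(A))\rceil$. While some $A\in\mathcal F$ contains $\boldsymbol X_m$ for at least $\lambda_A$ undeleted indices $m\le h$, delete exactly $\lambda_A$ of them by a fixed rule. Let $S$ be the set of all deleted indices. The remaining indices satisfy the required bounds.

If $|S|\ge K$, there are sets $A_1,\dots,A_r\in\mathcal F$ with $\sum_i\lambda_{A_i}\ge K$, and disjoint index sets of sizes $\lambda_{A_i}$ whose codewords lie in the respective $A_i$. Fix $A_1,\dots,A_r$. By Lemma 1(i), this has probability at most
$$\prod_{i=1}^r\binom M{\lambda_{A_i}}\big(2\mu(A_i)\big)^{\lambda_{A_i}}\le\prod_{i=1}^r\big(2e^{1-n\varepsilon}\big)^{\lambda_{A_i}}\le e^{-n\varepsilon K/2}\prod_{i=1}^re^{-\lambda_{A_i}}.$$
For large $n$ we have $\sum_{A\in\mathcal F}e^{-\lambda_A}\le e^{an}\exp\{-e^{n\varepsilon}\}\le\frac12$. Summing over all $r\ge1$ and all $A_1,\dots,A_r$ gives $\mathbb P[|S|\ge K]\le e^{-n\varepsilon K/2}$. ∎

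## Appendix C: Proof of Lemma 3

If $K\ge M$, take $U=[M]$. Assume $K<M$ and put $L=e^{n\varepsilon}$. Call $m$ and $m'$ *$P$-neighbors* if $(m,m')$ or $(m',m)$ is a $P$-pair. An unordered pair of $P$-neighbors accounts for at most two $P$-pairs. Below, $\pi=\pi(P)$.

Apply Lemma 2 to the family of all shells, with $h=M$. Except with probability $e^{-n\varepsilon K/2}$, it gives a set $S$ with $|S|<K$ such that, for every $P$,
$$\text{each index in }[M]\text{ has at most }2L(1+M\pi)\ P\text{-neighbors outside }S.\tag{7}$$

Call $m$ *$P$-late* if it has a $P$-neighbor $m'<m$. Given the past, this has probability at most $4M\pi$. Put $\lambda=\lceil L\max\{K,M^2\pi\}\rceil$. The probability that at least $\lambda$ indices are $P$-late is at most
$$\binom M\lambda(4M\pi)^\lambda\le(4e/L)^K.$$
There are polynomially many types. So, for large $n$, with probability at least $1-e^{-K}$ we have (7) and also, for every $P$,
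$$\text{at most }L\max\{K,M^2\pi\}\text{ indices are }P\text{-late}.\tag{8}$$
Assume (7) and (8). We distinguish three kinds of types.

*Case 1: $M\pi\ge1$.* By (7), at most $4LM^2\pi$ neighbor pairs have an index outside $S$.

*Case 2: $M\pi<1$ and $M^2\pi>K$.* Each index has at most $4L$ neighbors outside $S$. The later index of every neighbor pair is $P$-late. So, by (8), at most $4L^2M^2\pi$ pairs have their earlier index outside $S$. At most $4LK\le4LM^2\pi$ pairs have their earlier index in $S$ and their later index outside $S$.

*Case 3: $M^2\pi\le K$.* Here $M\pi<1$, since $K<M$. An index outside $S$ that has a $P$-neighbor is either $P$-late or a neighbor of a $P$-late index. By (7) and (8), there are at most $LK(1+4L)\le5L^2K$ such indices.

Let $U$ consist of $S$ and all indices counted in Case 3. Then $|U|\le K+5L^2K|\mathcal Q_n|\le L^3K$. For a type in Case 3, every $P$-pair lies inside $U$. For any other type, at most $16L^2M^2\pi\le L^3M^2\pi$ $P$-pairs have an index outside $U$. ∎

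## Appendix D: Proof of Lemma 4

Fix $\boldsymbol y$ with $W(\boldsymbol y|\boldsymbol x)>0$. Let $N_V$ count the words $\boldsymbol x'\in B$ for which $(\boldsymbol x,\boldsymbol x',\boldsymbol y)$ has type $V$. Words with $u(\boldsymbol x',\boldsymbol y)=0$ do not contribute, so $V$ ranges over the types supported on the permitted triples. Then
$$\frac12\max_V\min\{1,N_Ve^{-n\gamma(V)}\}\le\frac{Z_B(\boldsymbol y)}{u(\boldsymbol x,\boldsymbol y)+Z_B(\boldsymbol y)}\le\sum_V\min\{1,N_Ve^{-n\gamma(V)}\}.\tag{9}$$
For a fixed pair of type $V_{XX'}$, the output completes it to type $V$ with probability $e^{-n(D(V)+I_V(X';Y|X))+o(n)}$.

Part (i) follows from (9). For its lower bound, round an optimal kernel to a conditional type without enlarging its support, and use uniform continuity.

For (ii), average the $V$th term on the right of (9) over the output and sum over $m$. The term vanishes unless $(\boldsymbol x_m,\boldsymbol y)$ has type $V_{XY}$, so the result is at most $Me^{-nD(V)}$. It is also at most $|\mathcal E|\,e^{-n(D(V)+I_V(X';Y|X)+\gamma(V))}$. The smaller of these two bounds is at most
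$$LM\exp\big\{-n\big(D(V)+[I_V(X';XY)-R+\gamma(V)]_+\big)+o(n)\big\}.$$
Summing over the polynomially many $V$ proves (ii). ∎

## Appendix E: Proof of Lemma 5

Apply $\ell$ independent uniform coordinate permutations to $c$. Each copy is admissible and has total error $\Phi(c)$. Delete every word that has $d\le\Delta$ with some word of another copy. The surviving words form an admissible list. Each word is uniform on $\mathcal T$ and independent of the other copies, so it is deleted with probability at most $Mb\le e^{-n\sigma}$.

Write
$$\Phi(c)=\sum_{m\ne m'}\ \sum_{\boldsymbol y}W(\boldsymbol y|\boldsymbol x_m)\frac{u(\boldsymbol x_{m'},\boldsymbol y)}{\sum_ju(\boldsymbol x_j,\boldsymbol y)}.$$
Deleting words only decreases the denominators. So the total error of a pruned copy is at least the sum of those terms for which both $m$ and $m'$ survive. Its expectation is therefore at least $(1-2e^{-n\sigma})\Phi(c)$. By monotonicity, the total error of the combined list is at least the sum over the copies. ∎

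## Appendix F: Proof of Lemma 6

Let $J$ be the set of coordinates where $\boldsymbol x$ and $\tilde{\boldsymbol x}$ differ. Partition $B$ according to the symbols in $J$. By subadditivity, some part $B'$, with symbols $(a_i)_{i\in J}$, satisfies
$$\varphi(\boldsymbol x;B')\ge|\mathcal X|^{-\rho n}\varphi(\boldsymbol x;B).$$
For $i\in J$, use (C1) to choose $y_i^*$ with $W(y_i^*|\tilde x_i)>0$ and $(a_i,y_i^*)\in\mathcal S$. For $\boldsymbol y$ with $W(\boldsymbol y|\boldsymbol x)>0$, let $\tilde{\boldsymbol y}$ be obtained by writing $y_i^*$ in each position $i\in J$.

Let $\omega_g$ be the modulus of continuity of $g$ in total variation, on the distributions supported in $\mathcal S$. For every $\boldsymbol x'\in B'$,
$$u(\boldsymbol x',\tilde{\boldsymbol y})\ge e^{-n\omega_g(\rho)}u(\boldsymbol x',\boldsymbol y),\qquad\text{while}\qquad u(\tilde{\boldsymbol x},\tilde{\boldsymbol y})\le e^{n\omega_g(\rho)}u(\boldsymbol x,\boldsymbol y).$$
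So the ratio $Z_{B'}/(u+Z_{B'})$ at $(\tilde{\boldsymbol x},\tilde{\boldsymbol y})$ is at least $e^{-2n\omega_g(\rho)}$ times its value at $(\boldsymbol x,\boldsymbol y)$.

Let $w_0$ be the least positive entry of $W$. The outputs mapped to a given $\tilde{\boldsymbol y}$ have total $W(\cdot|\boldsymbol x)$-probability at most $w_0^{-\rho n}W(\tilde{\boldsymbol y}|\tilde{\boldsymbol x})$. Since $\varphi(\tilde{\boldsymbol x};B)\ge\varphi(\tilde{\boldsymbol x};B')$, the lemma holds with
$$\omega(\rho)=\rho\log(|\mathcal X|/w_0)+2\omega_g(\rho).\qquad∎$$

## Appendix G: Comparison With Earlier Formulas

The exponents of [4], [5], [8], [10] are written in terms of
$$\Gamma(P,R)=\min_{V:\,V_{XX'}=P}\Big\{D(V)+I_V(X';Y|X)+\big[\max\{g(V_{XY}),\alpha(R,V_Y)\}-g(V_{X'Y})\big]_+\Big\}.$$
Here $\alpha(R,V_Y)$ is the maximum of $g(\tilde V)-I_{\tilde V}(X';Y)+R$ over the distributions $\tilde V_{X'Y}$ with marginals $Q$ and $V_Y$ and with $I_{\tilde V}(X';Y)\le R$. For $P\in\mathcal Q$ put $F^*(P)=\Gamma(P,R)+I_P-R$, and let $E^*=\min_{I_P\le R}F^*(P)$.

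Clearly $\Gamma\ge G$. The objective of $F^*$, minus $D(V)$, is at least $I_V(X';XY)-R+\gamma(V)$. It is also nonnegative. This is clear if $I_V(X';Y)>R$, and otherwise it follows from $\alpha\ge g(V_{X'Y})+R-I_V(X';Y)$. Hence $F^*\ge F$.

Now let $V$ attain $F(P)$ or $G(P)$. If $\alpha(R,V_Y)\le g(V_{XY})$, evaluating at $V$ gives $F^*(P)\le F(P)$ or $\Gamma(P,R)\le G(P)$, respectively.

Otherwise, keep $V_{XY}$ and draw $X'$ from $Y$ according to a maximizer for $\alpha$. The new distribution has $I(X;X')\le I(X';XY)=I(X';Y)\le R$. At this distribution the objective of $F^*$ equals $D(V)$, so $E^*\le D(V)$.

It follows that $F^*(P)=F(P)$ whenever $F(P)<E^*$, and $\Gamma(P,R)=G(P)$ whenever $G(P)<E^*$. Therefore $E^*=E_{\rm ex}$, and the two forms give the same $E_{\rm trc}$. They also give the same feasible sets in $E_{\rm lt}$ and $E_{\rm ut}$ on the ranges of Theorems 1 and 2.
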